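# Discrete Universal Filtering With and Without a Polynomial Time Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

An individual sequence of length $n$ is observed through a known discrete memoryless channel of full row rank, and must be estimated causally. Universal filters eventually match the best finite-state filter of any fixed size. We ask what excess loss, or regret, is unavoidable when the number of states $S$ grows with $n$. We construct a polynomial-time filter whose regret against $S=n^\alpha$ states is asymptotically at most $g(\alpha C)$. Here $C$ is the channel capacity and $g$ is a single-letter function of the channel and the loss. Assuming the conjectured sample threshold for noisy sparse parities, every polynomial-time filter has asymptotic regret at least $g(\alpha C)/3$. The factor 3 is the same for all channels, losses and $\alpha$. Under this assumption, for each fixed nontrivial channel and loss and for $0<\alpha\le1$, the best polynomial-time regret has order $\sqrt\alpha$, and the LZ78 incremental parsing filter attains this order. With no time limit, we show unconditionally that the minimax regret of every nontrivial problem has order $\min\{1,\sqrt{S\log(2S)/n}\}$.

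## 1 Introduction

Finite-state machines have been the standard benchmark for individual sequences since the work of Ziv and Lempel on compression [1] and of Feder, Merhav and Gutman on prediction [2]. Ordentlich, Weissman, Weinberger, Somekh-Baruch and Merhav [3] brought this benchmark to filtering, where only a noisy version of the sequence is seen. Their incremental parsing (IP) filter is fast, and it asymptotically matches every finite-state filter on every clean sequence.

Its guarantee improves very slowly with $n$. Against $S$ states, Lemma 5.1 and Theorem 6.1 of [3] give regret of order $(\log S/\log n)^{1/3}$. Weighting all $S$-state filters as experts gives the far smaller order $\sqrt{S\log S/n}$ [4], but takes time exponential in $S$. It is natural to ask whether slow convergence is a defect of incremental parsing or a property of every efficient filter.

We show that it is a property of every efficient filter, provided that noisy sparse parities are hard (Hypothesis 3.1) and $S$ is a power of $n$. Under the usual form of that hypothesis, we determine the best polynomial-time regret within a factor of 3, for every full-row-rank channel and every loss. In terms of sample size, fix a nontrivial problem and a small target regret $\epsilon$, and let $S$ grow. An unrestricted filter needs $\Theta(S\log S/\epsilon^2)$ observations. A polynomial-time filter needs $S^{\Theta(1/\epsilon^2)}$, and the IP filter already achieves an exponent of this order.

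There is one main difficulty on each side of the factor 3.

For the upper bound, counting symbols in noisy contexts supports a memory of about $\log n/\log|\mathcal Z|$, where $\mathcal Z$ is the output alphabet. The resulting bound is off by an unbounded factor on very noisy channels. We fit mixtures of *clean* contexts instead. This reaches memory $\log n/C$, causally and in polynomial time.

For the lower bound, a machine must compute a pseudorandom function from noisy symbols while wasting almost none of its memory. It must then turn each computed bit into the largest possible reduction in loss. We do this with a pipeline of parities, a channel code and a covering code.

The closest earlier work is by Sharan, Kakade, Liang and Valiant [5]. They show that short windows suffice to predict hidden Markov sources. They also derive sample lower bounds for efficient predictors from the hardness of random constraint satisfaction, which match up to constants in the exponent for logarithmic loss and large alphabets. We take the general plan of the reduction from them. Our result has a fixed alphabet, a hidden target, the exponent $1/\epsilon^2$ for a bounded loss, and an absolute constant. Hardness of learning automata goes back to Kearns and Valiant [6], and Daniely and Vardi [7] derive it from local pseudorandom generators.

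On the statistical side, Ziv and Merhav [8] determine how many contexts a noise-free predictor can compete with. Viswanathan and Ordentlich [9] give regret lower bounds against sliding-window denoisers. Yan, Jeong, Sagan and Weissman [10] study LZ78-based filters for stochastic sources. Other borrowed techniques are credited where they are used.

Section 2 collects notation, and Section 3 states the main theorem. Sections 4 and 5 prove its upper bound, and Section 6 proves its lower bound. Section 7 treats the IP filter, and Section 8 treats unrestricted filters.

## 2 Notation and preliminaries

The clean, noisy and reconstruction alphabets $\mathcal X,\mathcal Z,\hat{\mathcal X}$ are finite, with $|\mathcal X|\ge2$. The channel matrix $\Pi$ has full row rank and no zero column. Logarithms are natural, and $C>0$ is the capacity of $\Pi$. The symbols $c,c'$ denote positive constants that depend only on $\Pi$ and the loss $\Lambda$, and may change from line to line.

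Subtracting a function of $x$ from $\Lambda(x,\hat x)$ changes no regret. We therefore assume $\min_{\hat x}\Lambda(x,\hat x)=0$ for each $x$, and write $\Lambda_{\max}$ for the largest entry. Let $\mathcal V$ be the set of maps $v:\mathcal Z\to\hat{\mathcal X}$. For a distribution $P$ on $\mathcal X$, put

$$\rho(v)[x]=\sum_z\Pi(x,z)\Lambda(x,v(z)),\qquad U(P)=\min_{v\in\mathcal V}P\cdot\rho(v).$$

We call $(\Pi,\Lambda)$ *nontrivial* if $U$ is not identically zero. In the trivial case, one fixed map has zero loss on all sequences.

As in [3], full row rank gives a function $\ell$ with

$$\sum_z\Pi(x,z)\ell(z,v)=\rho(v)[x]\quad\text{for all }x,v. \tag{1}$$

Thus, if $v$ is chosen from past observations, $\ell(Z_t,v)$ is an unbiased estimate of its loss at time $t$. With $\ell_{\max}=\max|\ell|$, equation (1) also gives

$$|U(P)-U(P')|\le \ell_{\max}\|P\Pi-P'\Pi\|_1 . \tag{2}$$

For $R\ge0$, define

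$$g(R)=\sup\big\{EU(P_{X|T})-EU(P_{X|T,A}):\ I(A;Z|T)\le R\big\}. \tag{3}$$

The supremum is over finite-valued $(T,A,X)$, where $Z$ has law $\Pi(X,\cdot)$ given $(T,A,X)$. So $g(R)$ is the largest benefit of advice $A$ that carries at most $R$ nats about the noisy symbol.

**Lemma 2.1** *The function $g$ is nondecreasing, concave and continuous, and $g(R)\le c\sqrt R$. If $(\Pi,\Lambda)$ is nontrivial, there are maps $v_+,v_-$, a number $\kappa>0$, and distributions $P_\epsilon=P_0+\epsilon\Delta$ for $|\epsilon|\le1$, with $\|\Delta\|_1\le1$, such that $v_+$ and $v_-$ are both optimal at $P_0$ and*

$$\tfrac12\big[P_\epsilon\cdot\rho(v_+)+P_{-\epsilon}\cdot\rho(v_-)\big]=U(P_0)-\kappa\epsilon,\qquad D(P_\epsilon\Pi\|P_0\Pi)\le\epsilon^2. \tag{4}$$

*In that case $g(R)\ge\kappa\min\{1,\sqrt R\}$.*

*Proof:* Monotonicity is clear, and concavity follows by including a time-sharing variable in $T$. The upper bound follows from (2) and Pinsker's inequality. These facts imply continuity.

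The function $U$ vanishes at the vertices of the simplex, so in the nontrivial case it is not affine. Hence some interior point $P_0$ has two optimal maps with $\rho(v_+)\ne\rho(v_-)$. Otherwise the optimal vector $\rho(v)$ would be locally constant, and thus constant, on the interior.

The difference $\rho(v_-)-\rho(v_+)$ is nonzero and orthogonal to $P_0$, so it is not a constant vector. Choose $\Delta$ with zero sum, $|\Delta|\le P_0$ componentwise, and $2\kappa=\Delta\cdot(\rho(v_-)-\rho(v_+))>0$. This gives the equality in (4). The divergence is at most $\chi^2(P_\epsilon\|P_0)\le\epsilon^2$.

Finally, in (3) take $T$ constant, $A$ a fair sign, and $X\sim P_{A\epsilon}$. This gives $g(\epsilon^2)\ge\kappa\epsilon$. □

We also use the standard bound for exponential weights [11]. Let the losses $l_i(v)$ of round $i$ lie in an interval of length $a_i$, and put $L_i=\sum_{j\le i}l_j$. Let $p_i(v)\propto e^{-\eta_iL_{i-1}(v)}$, with $\eta_i$ positive and nonincreasing. Then

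$$\sum_{i\le m}p_i\cdot l_i-\min_vL_m(v)\le\frac{\log|\mathcal V|}{\eta_m}+\frac18\sum_{i\le m}\eta_ia_i^2. \tag{5}$$

To check this form, put $\Phi_i(\eta)=-\eta^{-1}\log\big(|\mathcal V|^{-1}\sum_ve^{-\eta L_i(v)}\big)$. Hoeffding's lemma gives $p_i\cdot l_i\le\Phi_i(\eta_i)-\Phi_{i-1}(\eta_i)+\eta_ia_i^2/8$. Summing gives (5), because $\Phi_i$ is nonincreasing in $\eta$.

## 3 The efficient filtering problem

We use the semi-stochastic setting of [3]. The sequence $x^n$ is fixed, and the observations $Z_t\sim\Pi(x_t,\cdot)$ are independent. A filter $\hat{\mathbf X}$ estimates $x_t$ from $Z^t$, possibly at random. Its normalized cumulative loss is $L_{\hat{\mathbf X}}(x^n,Z^n)$.

An $S$-state filter determines both its estimate and its next state by time-invariant functions of its state $s_t$ and of $Z_t$. A finite-memory filter of order $k$ applies a fixed function to $Z_{t-k}^t$. Let $\phi_S(x^n)$ and $\mu_k(x^n)$ be the least expected normalized losses on $x^n$ in these two classes. Both are attained by deterministic filters. The regret is

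$$\mathrm{Reg}_n(\hat{\mathbf X},S)=\max_{x^n}\big[EL_{\hat{\mathbf X}}(x^n,Z^n)-\phi_S(x^n)\big].$$

A filter is *efficient* if its first $n$ estimates are produced by a randomized circuit of size $n^{O(1)}$. It may depend on $n$ and $S$. The filter we construct depends on neither, and is a single algorithm given the constants of $(\Pi,\Lambda)$ to $O(\log n)$ bits.

A *$d$-parity sample on $N$ variables* consists of a uniformly random $d$-subset of $\{1,\dots,N\}$ and a bit. Under the *null* law, the bits are independent and fair. Under the *planted* law, a key $K\in\{0,1\}^N$ is drawn uniformly once. Each bit is then the parity of $K$ on its subset, flipped independently with probability $\eta$.

**Hypothesis 3.1 ($\mathrm H_\theta$, for $0<\theta\le1/2$)** *For every $\theta'\in(0,\theta)$ and $\eta\in(0,1/2)$, there are arbitrarily large $d$ with the following property. For every family of randomized circuits of size $N^{O(1)}$ that is given $\lfloor N^{\theta'd}\rfloor$ samples, the acceptance probabilities under the two laws differ by at most $1/2$ for all large $N$.*

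Assumptions of this type originate with Feige [12] and Alekhnovich [13]. Known efficient algorithms need about $N^{d/2}$ samples, and $\mathrm H_{1/2}$ is the conjecture that this exponent cannot be reduced. It is supported by lower bounds for statistical query algorithms [14] and for sum-of-squares algorithms [15]. A smaller $\theta$ gives a weaker assumption.

**Theorem 3.2** *Let $\Pi$ have full row rank, and let $\Lambda$ be arbitrary.*

*(a) There is an efficient filter $\hat{\mathbf X}^{\rm mix}$, independent of $n$ and $S$, such that for every $\alpha>0$,*

$$\limsup_{n\to\infty}\mathrm{Reg}_n(\hat{\mathbf X}^{\rm mix},\lfloor n^\alpha\rfloor)\le g(\alpha C).$$

*(b) Assume $\mathrm H_\theta$. Then for every $\alpha>0$ and every efficient filter $\hat{\mathbf X}$,*

$$\liminf_{n\to\infty}\mathrm{Reg}_n(\hat{\mathbf X},\lfloor n^\alpha\rfloor)\ge\frac{\theta}{1+\theta}\,g(\alpha C).$$

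Under $\mathrm H_{1/2}$, the two bounds differ by a factor of 3. We do not close this gap. The degree of the polynomial running time in (a) depends on the channel, and we make no claim that this filter is practical.

As an example, take the binary symmetric channel with crossover probability $0<\delta<1/2$, and Hamming loss. Here $U(p)=\min\{p,1-p,\delta\}$, so Pinsker's inequality gives $g(R)\le\sqrt{R/2}/(1-2\delta)$. Since $C\le(1-2\delta)^2\log2$,

$$g(\alpha C)\le\sqrt{\alpha(\log2)/2}\qquad\text{at every noise level.}$$

With the memory $\log_2n$ supported by counting, the same analysis gives only $g(\alpha\log2)$. Once $C\le\alpha\log2$, that quantity equals the trivial value $\delta$, as one sees by taking $A=X$ uniform in (3).

## 4 Finite-memory approximation in single-letter form

The following lemma sharpens Lemma 5.1 of [3]. Its chain-rule argument comes from [2, 16].

**Lemma 4.1** *For all $S$, $k<n$ and $x^n$,*

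$$\mu_k(x^n)\le\phi_S(x^n)+g\Big(\frac{\log S}{k+1}\Big)+\frac{2k\Lambda_{\max}}n .$$

*Proof:* Run an optimal $S$-state filter. Independently of the noise and of each other, draw $\tau$ uniformly from $\{1,\dots,n-k\}$ and $J$ uniformly from $\{0,\dots,k\}$. Put

$$T=(J,Z_\tau^{\tau+J-1}),\qquad A=s_\tau,\qquad X=x_{\tau+J},\qquad Z=Z_{\tau+J}.$$

Given $(T,A,X)$, the law of $Z$ is $\Pi(X,\cdot)$. By the chain rule,

$$I(A;Z|T)=\frac{I(s_\tau;Z_\tau^{\tau+k})}{k+1}\le\frac{\log S}{k+1}.$$

The state $s_{\tau+J}$ is a function of $(T,A)$. Hence the machine's expected loss at time $\tau+J$ is at least $EU(P_{X|T,A})$. For each $j$, the quantity $E[U(P_{X|T})\mid J=j]$ is the expected loss at time $\tau+j$ of a filter of order $j\le k$.

The time $\tau+j$ is uniform on $n-k$ of the $n$ indices. Passing to an average over all indices therefore changes each of these two losses by at most $k\Lambda_{\max}/n$. Now apply (3). □

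## 5 Mixture filter

We first describe the filter for a known, large horizon $n$. Put

$$\lambda=\log n,\qquad k=k(n)=\Big\lfloor\frac{\lambda-2\lambda^{2/3}}C\Big\rfloor,\qquad m=\Big\lceil\frac n{k+1}\Big\rceil,$$

$$B=e^{kC+\lambda^{2/3}},\qquad\gamma=\lambda^{-4},\qquad\beta=\gamma^{16}.$$

The first $k$ estimates are arbitrary. Split the times $t>k$ into residue classes modulo $k+1$, and treat each class separately. Within a class, the blocks $[t-k,t]$ are disjoint. Call them rounds $i=1,\dots,m$, extending the clean sequence arbitrarily if necessary.

In round $i$, write $u_i\in\mathcal X^k$ for the clean context and $x_i$ for the symbol to be estimated. Write $Y_i\in\mathcal Z^k$ and $Z_i$ for their noisy versions. Let $W(y|u)$ be the $k$-fold channel.

Let $Q$ be the $k$-fold product of the capacity-achieving output distribution $Q^*$. Following the truncation used in channel resolvability [17], define

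$$w(y|u)=\min\{W(y|u),BQ(y)\},\qquad f_{u,x}(y,z)=w(y|u)\Pi(x,z),\qquad b(y)=BQ(y)/\beta .$$

Recall that $Q^*>0$ and $D(\Pi(x,\cdot)\|Q^*)\le C$ for every $x$ [18]. So for $Y\sim W(\cdot|u)$, the variable $\log(W(Y|u)/Q(Y))$ is a sum of $k$ independent bounded terms, and its mean is at most $kC$. By Hoeffding's inequality, it exceeds $\log B$ with probability at most $e^{-c\lambda^{1/3}}$. For large $n$ and all $u$, we therefore have

$$\sum_y\big(W(y|u)-w(y|u)\big)\le\gamma^4,\qquad w(y|u)\le\beta b(y),\qquad\sum_yb(y)\le\gamma^2m. \tag{6}$$

For an interval $J$ of rounds, we wish to estimate the truncated expected counts $M_J=\sum_{i\in J}f_{u_i,x_i}$. They lie in

$$\mathcal K_J=|J|\cdot\mathrm{conv}\{f_{u,x}:u\in\mathcal X^k,\ x\in\mathcal X\}.$$

For $M\in\mathcal K_J$, put $\psi_M(y,z)=\log(1+M(y,z)/b(y))$ and

$$\Psi_J(M)=\sum_{y,z}\big[M(y,z)-b(y)\psi_M(y,z)\big]-\sum_{i\in J}\psi_M(Y_i,Z_i).$$

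The function $\Psi_J$ is convex. Let $\hat M_J$ minimize it over $\mathcal K_J$ to within $\gamma^4|J|$. This is a maximum likelihood mixture estimate [19], regularized by the floor $b$.

The filter computes $\hat M_J$ whenever a dyadic interval $J=\{a2^j+1,\dots,(a+1)2^j\}$ is completed. The binary expansion of $i$ partitions $\{1,\dots,i\}$ into at most $c\lambda$ such intervals. Let $\hat M_i$ be the sum of their estimates, with $\hat M_0=0$. This device is borrowed from private counting [20]. Here it controls the error in each context at all times simultaneously.

For a nonnegative vector $\xi$ indexed by $\mathcal Z$, define a distribution on $\mathcal V$ by

$$p_y(\xi)[v]\propto\exp\Big(-\frac{\sum_z\xi[z]\ell(z,v)}{\gamma\,(b(y)+\|\xi\|_1)}\Big). \tag{7}$$

In round $i$, the filter draws $v$ from $p_{Y_i}(\hat M_{i-1}(Y_i,\cdot))$ and outputs $v(Z_i)$. The filter $\hat{\mathbf X}^{\rm mix}$ restarts this procedure at each time $2^j$, with horizon $2^j$. It acts arbitrarily on the first few epochs.

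Since $k=O(\log n)$, each estimate is a convex minimization over a simplex of polynomial dimension, with polynomially bounded gradient. Projected gradient descent reaches the required accuracy in polynomially many steps. There are $O(n)$ estimates. All Lipschitz constants involved are polynomial, so $O(\log n)$ bits of precision suffice. The filter is thus efficient.

**Theorem 5.1** *There are integers $k_n=(1-o(1))(\log n)/C$ such that, for all large $n$ and all $x^n$,*

$$EL_{\hat{\mathbf X}^{\rm mix}}(x^n,Z^n)\le\mu_{k_n}(x^n)+c/\log n.$$

Theorem 3.2(a) follows from this theorem, Lemma 4.1 and the continuity of $g$. The proof rests on an estimate that holds for intervals of every length.

**Lemma 5.2** *For every interval $J\subseteq\{1,\dots,m\}$,*

$$E\sum_{y,z}\big(|\hat M_J(y,z)-M_J(y,z)|-b(y)\big)_+\le c\lambda\gamma^2|J|.$$

*Proof:* By (6), every $M\in\mathcal K_J$ satisfies $0\le M\le\beta|J|b$. In particular, $0\le\psi_M\le\lambda$. If $\beta|J|\le1$, the left side is zero, so assume $\beta|J|>1$.

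We first construct a finite net by Maurey's sampling argument [21]. Write $M/|J|$ as a mixture of the functions $f_{u,x}$. Draw $s$ components of this mixture independently, and let $M'$ be $|J|/s$ times their sum. At a given $(y,z)$, the summands lie in $[0,\beta|J|b/s]$ and their total has mean $M$. Bernstein's inequality gives

$$\Pr\{|M'-M|>\gamma^4(b+M)/2\}\le2\exp\big(-s/(10\gamma^8|J|)\big).$$

Take $s=\lceil10\gamma^8|J|\log(4|\mathcal Z|^{k+1})\rceil\le c\lambda\gamma^8|J|$. By a union bound over $(y,z)$, some outcome satisfies $\|\psi_{M'}-\psi_M\|_\infty\le\gamma^4$. As $M$ varies, there are at most $|\mathcal X|^{(k+1)s}$ possible outcomes.

Let $\zeta(M)=\sum_{i\in J}[\psi_M(Y_i,Z_i)-E\psi_M(Y_i,Z_i)]$. The rounds are independent, so Hoeffding's bound for a maximum over the net gives

$$E\sup_M\zeta(M)\le2\gamma^4|J|+\lambda\sqrt{|J|(k+1)s\log|\mathcal X|/2}\le c\lambda^2\gamma^4|J|. \tag{8}$$

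Next put $\bar\Psi(M)=\sum_{y,z}[M-(b+M_J)\psi_M]$. By the first inequality in (6),

$$0\le\bar\Psi(M)-\zeta(M)-\Psi_J(M)\le\lambda\gamma^4|J|.$$

The near-optimality of $\hat M_J$, together with (8) and $E\zeta(M_J)=0$, now gives

$$E[\bar\Psi(\hat M_J)-\bar\Psi(M_J)]\le c\lambda^2\gamma^4|J|.$$

Apply $p\log(p/q)-p+q\ge(\sqrt p-\sqrt q)^2$ with $p=b+M_J$ and $q=b+\hat M_J$. We obtain

$$E\sum_{y,z}\Big(\sqrt{b+\hat M_J}-\sqrt{b+M_J}\Big)^2\le c\lambda^2\gamma^4|J|. \tag{9}$$

Wherever $|\hat M_J-M_J|>b$, we have $b<\hat M_J+M_J$. At those points,

$$\Big(\sqrt{b+\hat M_J}+\sqrt{b+M_J}\Big)^2\le6(\hat M_J+M_J).$$

The right side sums to at most $12|J|$. The Cauchy–Schwarz inequality and (9) complete the proof. □

*Proof of Theorem 5.1:* Consider a known horizon $n$ and one residue class. Put $M_i=M_{\{1,\dots,i\}}$ and

$$e(y)=\max_{i\le m}\|\hat M_i(y,\cdot)-M_i(y,\cdot)\|_1.$$

Each prefix uses at most $c\lambda$ dyadic intervals, so

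$$e(y)\le c\lambda b(y)+\sum_{J\ \rm dyadic}\ \sum_z\big(|\hat M_J(y,z)-M_J(y,z)|-b(y)\big)_+ .$$

The dyadic intervals have total length at most $c\lambda m$. Lemma 5.2 and (6) therefore give

$$E\sum_ye(y)\le c\lambda^2\gamma^2m. \tag{10}$$

Fix $y$. Write $b=b(y)$, $w_i=w(y|u_i)$ and $N_i=\sum_{j\le i}w_j$, and consider the losses $l_i(v)=w_i\rho(v)[x_i]$. By (1), the ideal rule $p_y(M_{i-1}(y,\cdot))$ is exponential weights for these losses, with $\eta_i=1/(\gamma(b+N_{i-1}))$. By (5) and $w_i\le\beta b$, its regret on any prefix is at most

$$\gamma(b+N_m)\log|\mathcal V|+\frac{\Lambda_{\max}^2\beta N_m}{8\gamma}\le c\gamma(b+N_m). \tag{11}$$

We compare the actual rule with the ideal one. For nonnegative $\xi,\xi'$,

$$\Big\|\frac{\xi'}{b+\|\xi'\|_1}-\frac{\xi}{b+\|\xi\|_1}\Big\|_1\le\frac{2\|\xi'-\xi\|_1}{b+\|\xi\|_1}.$$

Changing each exponent in (7) by at most $a$ changes the distribution by at most $2a$ in $\ell_1$. Hence using $\hat M_{i-1}$ in place of $M_{i-1}$ adds a total loss of at most

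$$\frac{c\,e(y)}\gamma\sum_i\frac{w_i}{b+N_{i-1}}\le\frac{2c\,e(y)}{\gamma}\log\Big(1+\frac{N_m}b\Big)\le\frac{c'\lambda\,e(y)}\gamma. \tag{12}$$

The estimate $\hat M_{i-1}$ is independent of $(Y_i,Z_i)$. The true expected loss in round $i$ is therefore

$$\sum_yW(y|u_i)\sum_vE\,p_y(\hat M_{i-1}(y,\cdot))[v]\ \rho(v)[x_i].$$

Replacing $W$ by $w$ changes this by at most $\Lambda_{\max}\gamma^4$. The same replacement can only decrease the loss of a competing order-$k$ filter, which assigns one map $v$ to each $y$.

Now sum (11) and (12) over $y$, using (6), (10) and $\sum_yN_m\le m$. The expected regret of the class on any prefix is at most $c\lambda^3\gamma m=cm/\lambda$. Adding the $k+1$ classes and the first $k$ symbols gives cumulative regret at most $cn/\log n$ on every prefix of the horizon.

Finally, consider $\hat{\mathbf X}^{\rm mix}$ at time $n$, and put $k_n=k(n/\log n)$. Epochs with horizon below $n/\log n$ contain at most $2n/\log n$ symbols. Every other epoch has order at least $k_n$, and the horizons of these epochs sum to at most $2n$. Adding their bounds proves the theorem. □

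## 6 Lower bound for efficient filters

We construct two random clean sequences that no efficient test can tell apart. On the first, every filter has a large loss. On the second, a small machine has a small loss.

Fix $d$ and $\eta$. Let $q_1,\dots,q_n$ be independent and uniform on $\{1,\dots,N\}$. For $a\in\mathbb Z_d$ and $1\le i\le d$, let $K_{a,i}:\{1,\dots,N\}\to\{0,1\}^r$ be independent uniform tables. The *planted labels* are

$$\sigma_j=\sigma_j^*\oplus e_j,\qquad\sigma_j^*=\bigoplus_{i=1}^dK_{j\bmod d,\,i}(q_{j-i})\qquad(j>d), \tag{13}$$

where the bits of the $e_j$ are independent Bernoulli$(\eta)$. For $j\le d$, the labels are independent and uniform. The *null labels* are all uniform, and independent of each other and of the $q_j$.

**Lemma 6.1** *Assume $\mathrm H_\theta$. Let $0<\theta''<\theta'<\theta$, and let $d$ be as in Hypothesis 3.1 for $(\theta',\eta)$. Suppose that $n\le N^{\theta''d}$, $N=n^{O(1)}$ and $r=O(\log n)$. Then randomized circuits of size $n^{O(1)}$ distinguish the planted and null laws of $(q_j,\sigma_j)_{j\le n}$ with advantage $o(1)$.*

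*Proof:* Suppose that the advantage is at least $\delta>0$ for infinitely many $n$. Group the label bits by $j\bmod d$ and by bit position, and replace the $dr$ groups by fair bits one at a time. One of these replacements changes the acceptance probability by at least $\delta/(dr)$.

Within that group, the tuples $(q_{j-1},\dots,q_{j-d})$ use disjoint time indices. The group therefore consists of at most $n$ parity samples on $dN$ variables, conditioned to contain one variable from each of $d$ parts of size $N$. Given such samples, a test can generate the remaining $q_j$ and all other groups by itself. An unconditioned sample has the required form with probability at least $d!/d^d$.

Repeat this test on $O(r^2)$ disjoint batches of samples. In each batch, add to the bits the parities of a fresh uniform key. This makes the planted batches independent and identically distributed, and it preserves the null law. Thresholding the acceptance frequency then gives advantage above $1/2$. The number of samples used is $O(n\log^2n)=o((dN)^{\theta'd})$, contrary to $\mathrm H_\theta$. □

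*Proof of Theorem 3.2(b):* Fix $(T,A,X)$ and $R$ with $I(A;Z|T)<R<\alpha C$. Write $U_0=EU(P_{X|T})$ and $U_1=EU(P_{X|T,A})$. By continuity of $g$, it suffices to prove the lower bound $\frac\theta{1+\theta}(U_0-U_1)$.

*Parameters.* Choose $\epsilon>0$ with $R+\epsilon C<(1-3\epsilon)\alpha C$. Choose $\eta\in(0,1/2)$ whose binary entropy, in bits, is below $\epsilon C/(R+\epsilon C)$. Put $\theta''=(1-\epsilon)\theta$ and $\theta'=(1-\epsilon/2)\theta$. Take $d$ as in Hypothesis 3.1, large enough that

$$\frac{(d+1)(R+\epsilon C)+\theta^{-1}\log|\mathcal Z|}{(1-3\epsilon)Cd}<\alpha. \tag{14}$$

Set

$$L=\Big\lceil\frac{\log n}{(1-3\epsilon)Cd}\Big\rceil,\qquad L'=\lceil L/\theta\rceil,\qquad N=\lceil e^{(1-2\epsilon)CL'}\rceil,$$

$$r_0=\Big\lceil\frac{\epsilon CL}{\log2}\Big\rceil,\qquad r_1=\Big\lceil\frac{RL}{\log2}\Big\rceil,\qquad r=r_0+r_1.$$

Then $\theta''d\log N\ge(1-3\epsilon)CdL\ge\log n$, so Lemma 6.1 applies.

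*Codes.* We use three standard coding results.

1. Codes of any rate below $C$ can have vanishing maximal error probability [18]. Fix such a code of length $L'$ for $N2^{r_0}$ messages. Its rate is at most $(1-\epsilon)C+o(1)$.

2. Linear codes achieve the capacity of the binary symmetric channel [18]. By the choice of $\eta$, there is a surjective linear map $H:\{0,1\}^r\to\{0,1\}^{r_0}$ such that $e_j$ can be recovered from $He_j$ with probability $1-o(1)$. Complete it to a linear bijection $(H,H')$ of $\{0,1\}^r$. We use $H$ as a syndrome sketch in the sense of [22].

3. Draw $t^L$ i.i.d. from $P_T$. Given $t^L$, draw $2^{r_1}$ independent codewords $a^L$ from $\prod_iP_{A|T}(\cdot|t_i)$. Select one codeword uniformly, draw $X_i\sim P_{X|T,A}(\cdot|t_i,a_i)$ independently, and pass these symbols through $\Pi$. Let $\tilde P$ be the law of the output $Z^L$ given $t^L$ and the codebook. Since $R>I(A;Z|T)$, the conditional soft covering lemma [23, Section VII] states that

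$$E\Big\|\tilde P-\prod_iP_{Z|T}(\cdot|t_i)\Big\|_1\to0. \tag{15}$$

*The clean sequence.* Draw $t^L$ and the codebook once, independently of the labels. The sequence is a concatenation of frames of length $L'+L$, truncated at $n$. Frame $j$ begins with a *header*, which is the channel codeword for $(q_j,H\sigma_j)$. It ends with a *payload*, generated as in item 3 from the codeword indexed by $H'\sigma_j$.

Let $V_0$ be the least expected total loss of a causal estimator on a single header carrying a uniform message.

*Loss under null labels.* Given $t^L$ and the codebook, all headers and payloads are independent, and their messages and indices are uniform. Any filter thus loses at least $V_0$ in expectation on each header.

At position $i$ of a payload, its expected loss is at least the expectation of $U$ at the conditional law of $X_i$, given the codebook, $t^L$ and the earlier outputs of that payload. The expected $\ell_1$ distance between $\tilde P(Z_i=\cdot\mid Z^{i-1})$ and $P_{Z|T}(\cdot|t_i)$ is at most twice the left side of (15). By (2), the expected loss at this position is at least $U_0-o(1)$, uniformly in $i$. Hence every filter satisfies

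$$E_{\rm null}L_{\hat{\mathbf X}}\ge\frac{V_0+LU_0}{L'+L}-o(1). \tag{16}$$

*A machine for planted labels.* The tables and codes are built into the transition and output functions. The state holds:

- the time modulo $d(L'+L)$;
- the noisy prefix of the current header;
- $d$ registers of $r$ bits, containing partial sums of (13);
- one payload index of $r_1$ bits.

During header $j$, the machine applies the estimator that attains $V_0$. At the end of the header, it decodes $(q_j,H\sigma_j)$. It reads $\sigma_j^*$ from register $j\bmod d$ and clears that register. It recovers $e_j$ from $H\sigma_j\oplus H\sigma_j^*$ and stores $H'\sigma_j$. Then, for $i=1,\dots,d$, it adds $K_{(j+i)\bmod d,\,i}(q_j)$ to register $(j+i)\bmod d$. All of this is a single state transition. At payload position $i$, it applies the map that is optimal for $P_{X|T,A}(\cdot|t_i,a_i)$, where $a^L$ is the codeword with the stored index.

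The logarithm of the number of states is at most

$$(d+1)r\log2+L'\log|\mathcal Z|+\log(d(L'+L)).$$

By (14), the number of states is at most $S=\lfloor n^\alpha\rfloor$ for large $n$.

Averaged over the tables, each header message is uniform. The expected loss on a header is therefore exactly $V_0$. For $j>d$, the stored index is correct unless one of headers $j-d,\dots,j$ is decoded wrongly or the recovery of $e_j$ fails. This has probability $o(1)$. Earlier errors have no effect, because the registers are cleared. Using the correct index gives expected loss $U_1$ per payload symbol, averaged over $t^L$ and the codebook.

The machine and the clean sequence are both chosen independently of the channel noise. Consequently,

$$E_{\rm planted}\,\phi_S(X^n)\le\frac{V_0+LU_1}{L'+L}+o(1). \tag{17}$$

*Comparison.* Given $(q_j,\sigma_j)_{j\le n}$, a test can build the clean sequence, simulate the channel and run the efficient filter $\hat{\mathbf X}$. It then accepts with probability equal to the normalized loss divided by $1+\Lambda_{\max}$. All the codes have polynomial size, so this test has polynomial size, up to $o(1)$ sampling error.

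By Lemma 6.1, the bound (16) also holds under the planted law. Subtracting (17), and bounding an average over clean sequences by the maximum, gives

$$\mathrm{Reg}_n(\hat{\mathbf X},S)\ge\frac L{L'+L}(U_0-U_1)-o(1).$$

Since $L/(L'+L)\to\theta/(1+\theta)$, the proof is complete. □

## 7 Dynamic IP filter

The dynamic IP filter $\hat{\mathbf X}^*$ of [3] parses $z^n$ by LZ78. It assigns time $t$ to the node $\nu_t$, which is the part of the current phrase preceding $z_t$. At each node it runs Hannan's randomized predictor [24], with actions $\mathcal V$ and loss $\ell$.

We use two known facts. On any $j$ visits to a node, Hannan's predictor has expected regret at most $c\sqrt j$ against the best constant action. The number $p$ of phrases, including a final incomplete one, is at most $cn/\log n$ [1].

**Theorem 7.1** *For all $n\ge2$ and $S\ge1$,*

$$\mathrm{Reg}_n(\hat{\mathbf X}^*,S)\le c\sqrt{\log(2S)/\log n}.$$

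*Consequently, if $(\Pi,\Lambda)$ is nontrivial and $\mathrm H_\theta$ holds for some $\theta$, then for $S=\lfloor n^\alpha\rfloor$ with $0<\alpha\le1$, the best asymptotic regret of an efficient filter is $\Theta(\sqrt\alpha)$, and $\hat{\mathbf X}^*$ attains this order. The constants depend only on $\Pi,\Lambda,\theta$.*

*Proof:* Fix $z^n$ and a deterministic $S$-state filter. As in Ziv's inequality, label each phrase by the machine's state at its start. Let $a_t$ be the label of the phrase containing $t$. Then $s_t$ is a function of $(\nu_t,a_t)$.

For a set $\mathcal P$ of phrases, let $F(\mathcal P)$ be $|\mathcal P|$ times the empirical entropy of its labels. It is the minimum, over distributions $q$, of the sum of $-\log q$ over those labels. Hence $F$ is monotone under inclusion.

Let $\mathcal P_\nu$ consist of the phrases having $\nu$ as a proper prefix. Let $\mathcal P_{\nu,z}$ consist of those among them that continue with $z$. Then $\mathcal P_{\nu,z}\supseteq\mathcal P_{\nu z}$. Under the empirical law of $(\nu_t,a_t,z_t)$,

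$$nI(a;z|\nu)=\sum_\nu\Big[F(\mathcal P_\nu)-\sum_zF(\mathcal P_{\nu,z})\Big]\le\sum_\nu\Big[F(\mathcal P_\nu)-\sum_zF(\mathcal P_{\nu z})\Big]\le p\log S,$$

because the last sum telescopes to its value at the root.

By Pinsker's inequality, the best assignment of one action to each node has normalized $\ell$-loss at most $\ell_{\max}\sqrt{2p\log S/n}$ above that of the machine. At most $p+1$ nodes are visited, so Hannan's predictors add at most $c\sqrt{(p+1)/n}$. Taking expectations and using (1) proves the bound. The consequence follows from Lemma 2.1 and Theorem 3.2(b). □

## 8 Filters with no time limit

The upper bound below is the expert bound of [4]. The lower bound shows that noise does not prevent a machine from using order $S\log S$ bits of its transition table.

**Theorem 8.1** *If $(\Pi,\Lambda)$ is nontrivial, then for all $n,S\ge1$,*

$$c\min\Big\{1,\sqrt{\frac{S\log(2S)}n}\Big\}\le\inf_{\hat{\mathbf X}}\mathrm{Reg}_n(\hat{\mathbf X},S)\le c'\min\Big\{1,\sqrt{\frac{S\log(2S)}n}\Big\}.$$

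*In particular, the minimax regret vanishes if and only if $S=o(n/\log n)$.*

The proof needs a decoder with only a constant number of states per message.

**Lemma 8.2** *For every $b\ge1$, there is a code of length at most $cb$ for $b$ bits, which a machine with at most $c2^b$ states decodes correctly with probability at least $1/2$. The bits are split into segments that are encoded separately. The machine's state includes its position and the noisy prefix of the current segment.*

*Proof:* The random coding exponent is positive below capacity [18]. So there is $c_0>0$ such that, for every large integer $a$ and every $j\ge1$, one can send $j$ bits in $aj$ channel uses with error probability at most $e^{-c_0aj}$.

Put $D=\lceil2a\log_2|\mathcal Z|\rceil$. Form the segments starting from the end of the message. A segment followed by $i$ bits has $j(i)=1+\lfloor i/D\rfloor$ bits, and the first segment is padded with zeros if necessary. The total code length is at most $2ab$. Distinct segments have distinct values of $i$, so the error probability is at most

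$$\sum_{i\ge0}e^{-c_0aj(i)}=\frac D{e^{c_0a}-1}.$$

This is at most $1/2$ for a large fixed $a$.

While reading a segment followed by $i$ bits, the machine stores the previously decoded bits and the noisy prefix. This takes at most $2^{b-i}|\mathcal Z|^{aj(i)}\le|\mathcal Z|^a2^{b-i/2}$ states. Summing over $i$ proves the claim. □

*Proof of Theorem 8.1:* There are at most $S(S|\hat{\mathcal X}|)^{S|\mathcal Z|}$ deterministic $S$-state filters. Apply (5) with these as the actions, with loss $\ell$ and the best constant learning rate. By (1), this gives the upper bound.

For the lower bound, take $P_\epsilon,v_\pm,\kappa$ from Lemma 2.1. Draw independent fair signs $\chi(q,j)$ for $q\in\{0,1\}^b$ and $1\le j\le b$. Form the clean sequence from frames. Each frame has a header that encodes a fresh uniform $q$ by Lemma 8.2. It then has $b$ independent payload symbols, the $j$-th drawn from $P_{\epsilon\chi(q,j)}$.

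A machine that knows $\chi$ decodes the header as $\hat q$ and moves to a state holding the string $\chi(\hat q,\cdot)$. It removes these signs one at a time, applying $v_+$ or $v_-$ accordingly. Both its number of states and the frame length are at most $c_12^b$, for a constant $c_1$.

At a header position, the conditional law of the clean symbol given all past observations depends only on the noisy prefix of the current segment. The machine can therefore use the Bayes rule there, and no filter does better.

At a payload position, (4) shows that the machine's expected loss is $U(P_0)-\kappa\epsilon$ when $\hat q=q$. When $\hat q\ne q$, the two signs are independent and the expected loss is $U(P_0)$. Overall it is at most $U(P_0)-\kappa\epsilon/2$.

Now consider an arbitrary filter at the same position, and reveal to it all header messages so far. Its only information about $\chi(q,j)$ is one noisy symbol from each of the $J$ earlier frames with message $q$. Here $EJ\le n/(b2^b)$. Let $\bar\chi$ be the posterior mean of the sign. By (4) and Pinsker's inequality,

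$$E[|\bar\chi|\mid J]=\tfrac12\big\|(P_\epsilon\Pi)^{\otimes J}-(P_{-\epsilon}\Pi)^{\otimes J}\big\|_1\le\epsilon\sqrt{2J}.$$

The filter's expected loss is thus at least

$$EU(P_{\epsilon\bar\chi})\ge U(P_0)-\Lambda_{\max}\epsilon^2\sqrt{2n/(b2^b)}.$$

Choose

$$\epsilon=\min\Big\{1,\frac{\kappa}{4\Lambda_{\max}}\sqrt{\frac{b2^b}{2n}}\Big\}.$$

The filter then loses at least $\kappa\epsilon/4$ more than the machine at every payload position.

Take the largest $b\ge1$ with $c_12^b\le\min\{S,n\}$. At least one frame is complete, so payload positions form a constant fraction of the sequence. This gives the stated lower bound.

If no such $b$ exists, then $\min\{S,n\}$ is bounded by a constant, and a lower bound of $c/\sqrt n$ suffices. It follows from the same argument with no headers, one sign for the entire sequence, and a one-state machine. □
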